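\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\capa}{cap}
\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{algorithm}{Algorithm}

\begin{document}
\title{Size-independent convergence of the Gauss-Newton method for convex composite optimization on networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the Gauss-Newton method, with steps of least Euclidean norm, for separable convex composite problems whose blocks are coupled along a graph of bounded degree. For a starting point satisfying a uniform regularity condition of Robinson type, we prove a semi-local theorem, under a majorant condition, in which only locally weighted residuals have to be small. For Lipschitz derivatives this yields an exact threshold. Let the graph be infinite with exponential growth rate $b$, and let $\kappa$ bound the condition number at the starting point. Then some tolerance per block, independent of the number of blocks, guarantees quadratic convergence to a solution of the associated convex inclusion if and only if $\kappa<(\sqrt b+1)/(\sqrt b-1)$. For $\kappa>1$ below this threshold and small residuals, the worst-case influence of distant data on the first step is of the order of the square root of a capacity. The worst-case influence on the limit tends to zero with the distance if and only if the graph is recurrent.

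\noindent
\textsc{AMSC: 65H10, 65K05, 90C31, 90C35.}
\end{abstract}

\section{Introduction}\label{sec:int}

We deal with convex composite problems of the separable form
\begin{equation}\label{eq:p}
\min\; h(F(x)):=\sum_{i\in I}h_i(F_i(x)),
\end{equation}
where $I$ is a finite set of vertices of a graph $G$, each $h_i:\R^{m_i}\to\R$ is convex and attains its minimum, and each $F_i:\R^n\to\R^{m_i}$ is continuously differentiable. Two blocks $F_i$ and $F_j$ may share a variable only when $i$ and $j$ are neighbors. Constrained trajectories in discrete time have this structure, with $G$ a path, and so do models of flow, power and sensor networks. As in \cite{BF,FGO,LN,LW}, we look for a solution of \eqref{eq:p} by solving the convex inclusion
\begin{equation}\label{eq:cc}
F(x)\in C:=\prod_{i\in I}C_i,\qquad C_i:=\argmin h_i .
\end{equation}

Semi-local theorems decide from information at $x_0$ whether the Gauss-Newton sequence converges to a solution of \eqref{eq:cc}. The basic criterion, due to Robinson \cite{Rob}, is
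\begin{equation}\label{eq:classical}
2K\beta^2\, d(F(x_0),C)\le 1,
\end{equation}
where $K$ is a Lipschitz constant of $F'$ and $\beta$ measures the regularity of $x_0$. It was extended to quasi-regular points by Li and Ng \cite{LN}, and put under a majorant condition by Ferreira, Gon\c calves and Oliveira \cite{FGO}, whose paper is our starting point. For the usual Euclidean step, the distance in \eqref{eq:classical} is Euclidean. If every block is violated by $\varepsilon$, it equals $\varepsilon\sqrt{|I|}$, so the guarantee is lost on a large network even when $K$ and $\beta$ stay bounded. The theorems of \cite{FGO,LN} may also be read in a maximum norm. But then they assume the two facts in question: that $x_0$ is quasi-regular in that norm with a uniform bound, and that the Euclidean step is nearly shortest in that norm.

In this paper we determine when it is enough that each block be nearly satisfied. Our regularity hypothesis is a uniform Euclidean version of those in \cite{BF,Rob}, with a condition number $\kappa$. The sets $C_i$ are arbitrary closed convex sets, and multipliers need not be unique. There are three main results.
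\begin{itemize}
\item Under a majorant condition, the residual in the semi-local criterion can be replaced by the largest of its exponentially weighted local norms. Any weight $q^{\,\dist}$ with $(\kappa-1)/(\kappa+1)<q\le1$ is allowed (Theorem~\ref{th:main}).
\item Let $G$ be infinite, of bounded degree and with exponential growth rate $b$, and let the derivatives be uniformly Lipschitz. A positive tolerance per block that works for problems of all sizes exists if and only if
\[
\kappa<\kappa_c:=\frac{\sqrt b+1}{\sqrt b-1},
\]
where $\kappa_c=\infty$ if $b=1$. For $\kappa\ge\kappa_c$ the inclusion may have no solution, so no other method has a better threshold. On $\Z^D$ the best tolerance, suitably normalized, is of order $\kappa^{-D/2}$ (Theorem~\ref{th:threshold}).
\item For $1<\kappa<\kappa_c$ and small residuals, changing the data beyond distance $r$ from a vertex changes the first step there, in the worst case, by a multiple of the square root of a capacity. This is of order $r^{-1/2}$ on $\Z$, $(\log r)^{-1/2}$ on $\Z^2$, and $1$ on $\Z^3$. The effect on the Gauss-Newton limit tends uniformly to zero exactly when $G$ is recurrent (Theorem~\ref{th:influence}).
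\end{itemize}

The closest earlier results concern equations or linearly independent constraints. For $C=\{0\}$ the step is linear in the residual, and the rate $(\kappa-1)/(\kappa+1)$ is that of Demko, Moss and Smith \cite{DMS}, obtained by polynomial approximation of an inverse. For localized matrices, lower bounds are known to pass from $\ell^2$ to other $\ell^p$ spaces under polynomial growth assumptions \cite{ABK,Tes}, while invertibility can fail to do so without them \cite{Tes2}. Sun \cite{Sun} has a nonlinear result of this kind for strictly monotone equations. Na and Anitescu \cite{NA} and Shin, Anitescu and Zavala \cite{SAZ} proved exponential decay of sensitivity in nonlinear programs. Their uniform bounds need uniform second order conditions together with uniform controllability or linear independence; see also \cite{RT} for network flows. Theorem~\ref{th:influence} shows that such decay is false under the uniform Robinson condition alone, even on a path, so our convergence theorem cannot be reached in that way. Mesh independence \cite{ABPR} is a different matter, since it presupposes a limiting operator equation.

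We use exponential weights in the manner of Combes and Thomas \cite{CT}. The main ingredient is Lemma~\ref{le:key}, which reaches the rate of \cite{DMS} from a lower bound that holds only on a cone. The passage from one step to the whole sequence uses the invariant regions of \cite{FGO,FS}.

The paper is arranged as follows. Section~\ref{sec:not} fixes notation. Section~\ref{sec:pre} introduces the algorithm, the regularity hypothesis and the majorant condition. The semi-local theorem is stated and proved in Section~\ref{sec:main}. Section~\ref{sec:sc} treats the Lipschitz case, with the threshold in Section~\ref{sec:thr} and the influence of distant data in Section~\ref{sec:inf}.

\subsection{Notation and auxiliary result}\label{sec:not}

We write $\|\cdot\|$ for Euclidean norms and their operator norms, $d(y,W)$ for the distance from $y$ to a set $W$, and $\Pi_i$, $\Pi$ for the projections onto $C_i$, $C$. The graph $G$ is connected, may be infinite, and has all degrees at most $M$. Its distance is $\dist$, and $B(o,r)$ and $S(o,r)$ are the closed ball and the sphere of radius $r$ about a vertex $o$. Put
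\[
V(r):=\max_o|B(o,r)|,\qquad b:=\lim_{r\to\infty}V(r)^{1/r},\qquad Z(q):=\sup_o\sum_{i}q^{2\dist(o,i)},
\]
where $o$ and $i$ range over all vertices. The limit exists because $V(r+r')\le V(r)V(r')$ for integers $r,r'\ge0$. The next result is proved by a finite-size argument familiar from statistical mechanics \cite{Sim}.

\begin{proposition}\label{pr:growth}
Let $0<q<1$. Then $Z(q)<\infty$ if and only if $q^2b<1$.
\end{proposition}
\begin{proof}
If $q^2b<1$, then $Z(q)\le\sum_r q^{2r}V(r)<\infty$. Conversely, let $Z:=Z(q)<\infty$, fix an integer $k\ge2Z$ and put $a(r):=q^{2r}\max_o|S(o,r)|\le Z$. For each $o$ there is $l\in\{1,\dots,k\}$ with $q^{2l}|S(o,l)|\le1/2$. For $r\ge k$, the sphere $S(o,r)$ is covered by the spheres $S(i,r-l)$ with $i\in S(o,l)$. Hence $a(r)\le\frac12\max_{1\le l\le k}a(r-l)$, and by induction $a(r)\le Z\,2^{-\lfloor r/k\rfloor}$. So $b\le\max\{1,\,q^{-2}2^{-1/k}\}<q^{-2}$.
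\end{proof}

\section{Preliminaries}\label{sec:pre}

We call \eqref{eq:p} a \emph{problem on $G$} if there are sets $J_i$, $i\in I$, with union $\{1,\dots,n\}$, such that $F_i$ depends only on the coordinates in $J_i$ and
\begin{equation}\label{eq:local}
J_i\cap J_j\ne\emptyset\quad\Longrightarrow\quad\dist(i,j)\le1 .
\end{equation}
Let $\omega$ be the largest number of sets $J_i$ that contain one coordinate. By \eqref{eq:local}, $\omega\le M+1$. For $x\in\R^n$, let $|x|_i$ be the Euclidean norm of its coordinates in $J_i$, and put
\[
|x|_I:=\max_{i\in I}|x|_i,\qquad e_i(x):=d(F_i(x),C_i),\qquad e(x):=(e_i(x))_{i\in I}.
\]

Fix $q\in(0,1]$. For $o\in I$ and a coordinate $v$, let $\ell_o(v):=\min\{\dist(o,i):v\in J_i\}$. The \emph{local norms} at $o$ of a block vector $y=(y_i)_{i\in I}$ and of a vector $d\in\R^n$ are given by
\[
\|y\|_o^2:=\sum_{i\in I}q^{2\dist(o,i)}\|y_i\|^2,\qquad
\|d\|_o^2:=\sum_{v=1}^n q^{2\ell_o(v)}d_v^2 .
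\]
It is immediate that
\begin{equation}\label{eq:norms}
\|y_o\|\le\|y\|_o,\qquad |d|_o\le\|d\|_o,\qquad
\sum_{i\in I}q^{2\dist(o,i)}|d|_i^2\le\omega\|d\|_o^2 .
\end{equation}

The method is that of Burke and Ferris \cite{BF} with the Euclidean norm, no step bound and exact shortest steps. In the notation of \cite{FGO}, $\Delta=\infty$ and $\eta=1$.

\begin{algorithm}\label{alg}
\hfill\vspace{.2cm}

\noindent
{\sc Initialization.} Choose $x_0\in\R^n$.\\
{\sc Iterative step.} For $k=0,1,\dots$, let $d_k$ be the element of least Euclidean norm of $\argmin_d h(F(x_k)+F'(x_k)d)$, and put $x_{k+1}=x_k+d_k$.
\end{algorithm}

The algorithm uses neither $G$ nor $q$. Whenever the closed convex set
\[
D_C(x):=\{d\in\R^n:F(x)+F'(x)d\in C\}
\]
is nonempty, it is the set of minimizers in the iterative step at $x$.

\subsection{Regularity}\label{sec:reg}

\begin{definition}\label{def:reg}
Let $0<\sigma\le L$ and $\tau\in(0,\infty]$, and put
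\[
N_i:=\{s(y-\Pi_iy):s\ge0,\ \|y-F_i(x_0)\|<\tau\},\qquad N:=\prod_{i\in I}N_i .
\]
The point $x_0$ is \emph{$(\sigma,L,\tau)$-regular}, with \emph{condition number} $\kappa=L/\sigma$, if
\begin{equation}\label{eq:reg}
\|F'(x_0)\|\le L,\qquad \|F'(x_0)^T\lambda\|\ge\sigma\|\lambda\|\quad\forall\,\lambda\in N .
\end{equation}
\end{definition}

If $C$ is a cone and $\tau=\infty$, then $N$ is the polar cone of $C$. By separation, the second inequality in \eqref{eq:reg} is then the Robinson condition with $\beta\le1/\sigma$. For a scalar inequality $F_i\le0$ we have $N_i=[0,\infty)$ if $F_i(x_0)>-\tau$, and $N_i=\{0\}$ otherwise. So for equations and inequalities \eqref{eq:reg} is a uniform Mangasarian--Fromovitz condition on the nearly active constraints.

\begin{remark}
On $G=\Z^D$, regularity can be verified locally. Write $A=F'(x_0)$ and $A_i=F_i'(x_0)$. Then $\|A\|\le\sqrt\omega\max_i\|A_i\|$. Suppose that $\|A\|\le L$ and that $\|A^T\lambda\|\ge\sigma_0\|\lambda\|$ for those $\lambda\in N$ that are supported in a cube $Q$ with $r^D$ vertices. Each vertex lies in $r^D$ such cubes and each edge in $(r-1)r^{D-1}$. Hence, for all $\lambda\in N$,
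\[
\sigma_0^2\|\lambda\|^2\le r^{-D}\sum_Q\|A^T(1_Q\lambda)\|^2
=\Big(1-\frac1r\Big)\|A^T\lambda\|^2+\frac1r\sum_i\|A_i^T\lambda_i\|^2 .
\]
So \eqref{eq:reg} holds with $\sigma^2=\sigma_0^2-L^2/r$ whenever this number is positive.
\end{remark}

The next lemma carries \eqref{eq:reg} over to the local norms. The lower bound is applied to a positively weighted copy of $\lambda$, which stays in $N$. The upper bound is applied to a copy with alternating signs, which need not.

\begin{lemma}\label{le:key}
Let $A$ be a matrix whose row blocks $A_i$, $i\in I$, vanish outside the columns in $J_i$. Suppose that $\|A\|\le L'$, that $\|A^T\lambda\|\ge\sigma'\|\lambda\|$ for all $\lambda\in N$, and that
\[
c:=\tfrac12\big[(1+q)\sigma'-(1-q)L'\big]>0 .
\]
Then, for all $\lambda\in N$ and $o\in I$,
\begin{gather}
c\|\lambda\|_o\le\|A^T\lambda\|_o\le (L'/q)\|\lambda\|_o,\label{eq:key1}\\
\sum_{i\in I}q^{2\dist(o,i)}\langle\lambda_i,A_iA^T\lambda\rangle\ge c\,\|\lambda\|_o\|A^T\lambda\|_o .\label{eq:key2}
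\end{gather}
\end{lemma}
\begin{proof}
Put $\lambda_i^\pm:=(\pm q)^{\dist(o,i)}\lambda_i$. Then $\lambda^+\in N$ and $\|\lambda^\pm\|=\|\lambda\|_o$. Fix a coordinate $v$ and let $\ell=\ell_o(v)$. By \eqref{eq:local}, every $i$ with $v\in J_i$ is at distance $\ell$ or $\ell+1$ from $o$. Let $u_v$ and $u_v'$ be the sums of $(A_i^T\lambda_i)_v$ over these two groups, respectively, and define
\[
P_v:=q^\ell(u_v+qu_v'),\qquad Q_v:=q^\ell(u_v-qu_v').
\]
Then $P=A^T\lambda^+$ and $Q_v=(-1)^\ell(A^T\lambda^-)_v$. With $a_\pm:=(1\pm q)/2$, the hypotheses give
\begin{equation}\label{eq:PQ}
a_+\|P\|-a_-\|Q\|\ge c\|\lambda\|_o,\qquad a_+\|P\|+a_-\|Q\|\le L'\|\lambda\|_o .
\end{equation}
Since $a_++a_-=1$ and $a_+-a_-=q$, we have
\[
a_+P_v-a_-Q_v=q^{\ell+1}(u_v+u_v'),\qquad a_+P_v+a_-Q_v=q^\ell(u_v+q^2u_v').
\]
As $(A^T\lambda)_v=u_v+u'_v$, the first identity yields $q\|A^T\lambda\|_o=\|a_+P-a_-Q\|$. Together with \eqref{eq:PQ} and $q\le1$, this proves \eqref{eq:key1}.

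The left side of \eqref{eq:key2} equals $\sum_v q^{2\ell_o(v)}(u_v+q^2u_v')(u_v+u_v')$. By the two identities, this is
\[
\frac1q\langle a_+P-a_-Q,\,a_+P+a_-Q\rangle
=\big(a_+\|P\|-a_-\|Q\|\big)\,\frac{a_+\|P\|+a_-\|Q\|}{q}.
\]
The first factor is at least $c\|\lambda\|_o$, and the second is at least $\|A^T\lambda\|_o$.
\end{proof}

\subsection{The majorant condition}\label{sec:mc}

We impose the majorant condition of \cite{FGO} on each block separately.

\begin{definition}\label{def:maj}
Let $R\in(0,\infty]$. A twice differentiable $f:[0,R)\to\R$ is a \emph{local majorant function} for $F$ at $x_0$ if
\begin{equation}\label{eq:maj}
\sqrt\omega\,\|F_i'(y)-F_i'(x)\|\le f'(|y-x|_i+|x-x_0|_i)-f'(|x-x_0|_i)
\end{equation}
whenever $i\in I$ and $|y-x|_i+|x-x_0|_i<R$, and if
\begin{itemize}
\item[{\bf h1)}] $f(0)=0$ and $f'(0)=-1$;
\item[{\bf h2)}] $f'$ is convex and strictly increasing.
\end{itemize}
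\end{definition}

\begin{lemma}\label{le:taylor}
Let $|x-x_0|_i\le t$ and $|d|_i\le s$, where $s>0$ and $t+s<R$. Then
\[
\sqrt\omega\,\|F_i(x+d)-F_i(x)-F_i'(x)d\|\le\big[f(t+s)-f(t)-f'(t)s\big]\,(|d|_i/s)^2 .
\]
\end{lemma}
\begin{proof}
For $u\in[0,1]$, \eqref{eq:maj} and the convexity of $f'$ give
\[
\sqrt\omega\,\|F_i'(x+ud)-F_i'(x)\|\le f'(t+u|d|_i)-f'(t)\le\frac{|d|_i}{s}\big[f'(t+us)-f'(t)\big].
\]
Multiply by $|d|_i$ and integrate in $u$.
\end{proof}

For $\xi,\alpha>0$, the \emph{auxiliary function} is
\[
f_{\xi,\alpha}(t):=\xi+(\alpha-1)t+\alpha f(t),\qquad t\in[0,R).
\]
We use the following conditions on it:
\begin{itemize}
\item[{\bf h3)}] $f_{\xi,\alpha}$ has a smallest zero $t_*\in(0,R)$;
\item[{\bf h4)}] $f_{\xi,\alpha}'(t_*)<0$.
\end{itemize}
Write $n_{\xi,\alpha}(t):=t-f_{\xi,\alpha}(t)/f_{\xi,\alpha}'(t)$, and define $t_0=0$ and $t_{k+1}=n_{\xi,\alpha}(t_k)$. The following scalar facts are taken from \cite[Section~2.2]{FGO}.

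\begin{proposition}\label{pr:scalar}
Assume {\bf h1}--{\bf h3}. For $t\in[0,t_*)$ we have $f_{\xi,\alpha}(t)>0$, $f'_{\xi,\alpha}(t)<0$ and $t<n_{\xi,\alpha}(t)<t_*$. Moreover, $t_*-t_{k+1}\le(t_*-t_k)/2$. If {\bf h4} also holds, then
\[
t_*-t_{k+1}\le\frac{f''_{\xi,\alpha}(t_*)}{-2f'_{\xi,\alpha}(t_*)}(t_*-t_k)^2 .
\]
\end{proposition}

\section{Semi-local analysis on a network}\label{sec:main}

In the following theorem, the number of blocks appears neither in the criterion nor in the error bounds.

\begin{theorem}\label{th:main}
Let \eqref{eq:p} be a problem on $G$, let $x_0$ be $(\sigma,L,\tau)$-regular, and let $f$ be a local majorant function for $F$ at $x_0$. Take $q$ with $(L-\sigma)/(L+\sigma)<q\le1$, and put
\begin{equation}\label{eq:sq}
\sigma_q:=\tfrac12\big[(1+q)\sigma-(1-q)L\big]>0,\qquad\alpha:=1/\sigma_q .
\end{equation}
Let $\xi>0$ satisfy
\begin{equation}\label{eq:xi}
\xi\ge\alpha\max_{o\in I}\Big(\sum_{i\in I}q^{2\dist(o,i)}\,d(F_i(x_0),C_i)^2\Big)^{1/2}.
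\end{equation}
Suppose that $f_{\xi,\alpha}$ satisfies {\bf h3} and that $(L+\sigma)t_*\le\tau$. Then Algorithm~\ref{alg} is well defined, $d_k\in D_C(x_k)$ for all $k$, and $\{x_k\}$ converges to a point $x_*$ with $F(x_*)\in C$. With $\theta_o:=\alpha\|e(x_0)\|_o/\xi\le1$, we have
\begin{equation}\label{eq:bounds}
\|x_{k+1}-x_k\|_o\le\theta_o(t_{k+1}-t_k),\qquad\|x_*-x_k\|_o\le\theta_o(t_*-t_k)
\end{equation}
for all $o\in I$ and $k\ge0$. In particular, $|x_*-x_k|_I\le t_*-t_k$. The convergence is $R$-linear, and it is $R$-quadratic if {\bf h4} holds.
\end{theorem}

\begin{remark}
With one block, $q=1$, $\tau=\infty$ and $C$ a cone, this is the criterion of \cite[Section~4.2]{FGO} for $\eta=1$ and $\Delta=\infty$, with the same constants. For $q<1$, the factor $\theta_o$ also shows that the effect of each violated block on $x_*-x_0$ is damped exponentially with the distance.
\end{remark}

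\subsection{Proof of convergence}\label{sec:proof}

Assume the hypotheses of Theorem~\ref{th:main}. For $t\in[0,t_*)$ define
\[
\mathcal K(t):=\big\{x\in\R^n:\ |x-x_0|_I\le t,\ \ \alpha\|e(x)\|_o\le\theta_of_{\xi,\alpha}(t)\ \ \forall\,o\in I\big\}.
\]
We do not know beforehand that the linearized inclusion is solvable, or that its multipliers lie in $N$. So we reach the Gauss-Newton step along a penalty path. For $x\in\R^n$, $A=F'(x)$ and $\mu\ge0$, put
\begin{equation}\label{eq:pen}
\begin{gathered}
d^\mu:=\argmin_{d}\big\{\|d\|^2+\mu\,d(F(x)+Ad,C)^2\big\},\\
y^\mu:=F(x)+Ad^\mu,\qquad\lambda^\mu:=\mu(y^\mu-\Pi y^\mu).
\end{gathered}
\end{equation}
The objective is differentiable and strongly convex. So $d^\mu$ is unique, depends continuously on $\mu$, and satisfies $d^\mu=-A^T\lambda^\mu$.

\begin{lemma}\label{le:step}
Let $t\in[0,t_*)$, $x\in\mathcal K(t)$ and $s:=n_{\xi,\alpha}(t)-t$. For all $\mu\ge0$ and $o\in I$,
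\begin{equation}\label{eq:step}
\|d^\mu\|_o\le\theta_os,\qquad\|\lambda^\mu\|_o\le\alpha s/|f'_{\xi,\alpha}(t)| .
\end{equation}
Moreover, $D_C(x)\neq\emptyset$, and $d^\mu$ converges to its element of least norm as $\mu\to\infty$.
\end{lemma}
\begin{proof}
Put $g:=f'(t)+1\ge0$. By Proposition~\ref{pr:scalar},
\[
c:=\sigma_q-g=-f'_{\xi,\alpha}(t)/\alpha>0,
\]
and so $g<\sigma$. By \eqref{eq:maj}, $\|F_i'(z)-F_i'(x_0)\|\le g/\sqrt\omega$ whenever $|z-x_0|_i\le t$. Since $\sum_i|d|_i^2\le\omega\|d\|^2$, it follows that $\|A-F'(x_0)\|\le g$. Hence Lemma~\ref{le:key} applies to $A$ with $\sigma'=\sigma-g$, $L'=L+g$ and this value of $c$.

Let $\delta(\mu):=\max_i\|y_i^\mu-F_i(x_0)\|$, and suppose first that $\delta(\mu)<\tau$. Then $\lambda^\mu\in N$. The projection inequality gives $\langle\lambda_i^\mu,y_i^\mu-z\rangle\ge0$ for all $z\in C_i$. Taking $z=\Pi_iF_i(x)$, we get
\[
\langle\lambda_i^\mu,A_iA^T\lambda^\mu\rangle=\langle\lambda_i^\mu,F_i(x)-y_i^\mu\rangle
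\le\langle\lambda_i^\mu,F_i(x)-\Pi_iF_i(x)\rangle\le\|\lambda_i^\mu\|\,e_i(x).
\]
Multiply by $q^{2\dist(o,i)}$ and sum over $i$. By \eqref{eq:key2} and the Cauchy--Schwarz inequality,
\[
c\,\|\lambda^\mu\|_o\|d^\mu\|_o\le\|\lambda^\mu\|_o\|e(x)\|_o .
\]
If $\lambda^\mu=0$, then $d^\mu=0$. So in all cases $\|d^\mu\|_o\le\|e(x)\|_o/c\le\theta_os$, and \eqref{eq:key1} gives $\|\lambda^\mu\|_o\le s/c$. This is \eqref{eq:step}. It implies $|d^\mu|_I\le s$, and therefore
\[
\delta(\mu)\le(L+g)(t+s)=:\tau'<(L+\sigma)t_*\le\tau .
\]
We have shown that the continuous function $\delta$ takes no value in $(\tau',\tau)$. Since $\delta(0)\le(L+g)t\le\tau'$, we conclude that $\delta\le\tau'$ on $[0,\infty)$. Thus \eqref{eq:step} holds for all $\mu$.

By \eqref{eq:step}, $d^\mu$ and $\lambda^\mu$ are bounded. Hence $d(y^\mu,C)=\|\lambda^\mu\|/\mu\to0$ as $\mu\to\infty$, and the cluster points of $d^\mu$ belong to $D_C(x)$. By \eqref{eq:pen}, $\|d^\mu\|\le\|d\|$ for every $d\in D_C(x)$. So the only cluster point is the element of least norm.
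\end{proof}

\begin{lemma}\label{le:inv}
Let $t\in[0,t_*)$ and $x\in\mathcal K(t)$, and let $d$ be the element of least norm of $D_C(x)$. Then $\|d\|_o\le\theta_o(n_{\xi,\alpha}(t)-t)$ for all $o\in I$, and $x+d\in\mathcal K(n_{\xi,\alpha}(t))$.
\end{lemma}
\begin{proof}
The first claim follows from Lemma~\ref{le:step}. With $s=n_{\xi,\alpha}(t)-t$, it gives $|d|_I\le s$ and $|x+d-x_0|_I\le t+s$. Put $E:=f(t+s)-f(t)-f'(t)s$. Since $F_i(x)+F_i'(x)d\in C_i$, Lemma~\ref{le:taylor} yields $\sqrt\omega\,e_i(x+d)\le E|d|_i/s$. By \eqref{eq:norms},
\[
\|e(x+d)\|_o\le E\|d\|_o/s\le\theta_oE .
\]
Finally, $f_{\xi,\alpha}(t)+f'_{\xi,\alpha}(t)s=0$ implies $\alpha E=f_{\xi,\alpha}(t+s)$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{th:main}]
By the definition of $\theta_o$, $x_0\in\mathcal K(0)$. Lemmas~\ref{le:step} and \ref{le:inv} show by induction that the algorithm is well defined, that $d_k\in D_C(x_k)$ and $x_k\in\mathcal K(t_k)$, and that the first inequality in \eqref{eq:bounds} holds. Summing it, we obtain the convergence and the second inequality. Since $\alpha\|e(x_k)\|_o\le f_{\xi,\alpha}(t_k)\to0$, we have $F(x_*)\in C$. The rates follow from Proposition~\ref{pr:scalar}.
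\end{proof}

\section{Special case: Lipschitz derivatives}\label{sec:sc}

From now on $G$ is infinite. Suppose that
\begin{equation}\label{eq:lip}
\sqrt\omega\,\|F_i'(y)-F_i'(x)\|\le K|y-x|_i,\qquad x,y\in\R^n,\quad i\in I .
\end{equation}
Then $f(t)=Kt^2/2-t$ is a local majorant function. Measuring $x$ in units of $\sigma/K$ and $F$ in units of $\sigma^2/K$, we may take $\sigma=K=1$.

\begin{definition}
For $\kappa\ge1$, $\tau\in(0,\infty]$ and $\varepsilon\ge0$, let $\mathcal P(\kappa,\tau,\varepsilon)$ be the class of all problems on $G$, of any size and with a given starting point, such that \eqref{eq:lip} holds with $K=1$, the point $x_0$ is $(1,\kappa,\tau)$-regular, and $\max_ie_i(x_0)\le\varepsilon$. Let $\varepsilon_*(\kappa,\tau)$ be the supremum of those $\varepsilon$ for which Algorithm~\ref{alg} converges to a solution of \eqref{eq:cc} on every problem of this class.
\end{definition}

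Note that $\mathcal P(\kappa,\infty,\varepsilon)\subset\mathcal P(\kappa,\tau,\varepsilon)$. Put $\rho:=(\kappa-1)/(\kappa+1)$. Then $\kappa<\kappa_c$ is equivalent to $\rho^2b<1$, and \eqref{eq:sq} becomes $\sigma_q=(\kappa+1)(q-\rho)/2\le1$.

\subsection{The critical condition number}\label{sec:thr}

\begin{theorem}\label{th:threshold}
Let $\kappa\ge1$ and $\tau\in(0,\infty]$. Then $\varepsilon_*(\kappa,\tau)>0$ if and only if $\kappa<\kappa_c$. More precisely:
\begin{itemize}
\item[{\bf i)}] If $\kappa<\kappa_c$ and $\rho<q<b^{-1/2}$, then
\[
\varepsilon_*(\kappa,\tau)\ge\varepsilon_q:=\frac{\sigma_q}{2\sqrt{Z(q)}}\min\Big\{\sigma_q,\frac{\tau}{\kappa+1}\Big\}>0 .
\]
For $0<\varepsilon<\varepsilon_q$, one $Q$-quadratically convergent sequence bounds $|x_*-x_k|_I$ for all problems in $\mathcal P(\kappa,\tau,\varepsilon)$.
\item[{\bf ii)}] If $\kappa\ge\kappa_c$, then for every $\varepsilon>0$ the class $\mathcal P(\kappa,\infty,\varepsilon)$ contains a square system of equations of degree at most two that has no solution.
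\item[{\bf iii)}] Suppose that $V(2r)\le c_0V(r)$ for all $r>0$. There are $c,c'>0$, depending only on $c_0$, such that
\[
\frac{c}{\sqrt{V(\kappa)}}\le\varepsilon_*(\kappa,\tau)\le\frac{c'}{\sqrt{V(\kappa)}}
\qquad\text{for }\kappa\ge6,\quad\tau\ge\kappa+1 .
\]
\end{itemize}
\end{theorem}

\begin{proof}
{\bf i)} By Proposition~\ref{pr:growth}, $Z(q)<\infty$. Let $0<\varepsilon<\varepsilon_q$. Then $\xi:=\alpha\varepsilon\sqrt{Z(q)}$ satisfies \eqref{eq:xi}, and $f_{\xi,\alpha}(t)=\xi-t+\alpha t^2/2$. Since $2\alpha\xi<1$, conditions {\bf h3} and {\bf h4} hold, and
\begin{equation}\label{eq:tstar}
t_*\le2\xi<\min\{\sigma_q,\ \tau/(\kappa+1)\}.
\end{equation}
So Theorem~\ref{th:main} applies, with the same sequence $\{t_k\}$ for the whole class.

\medskip
The examples for the other two items have a common layout. Take $I=B(o,r)$. For each $j\in I\setminus\{o\}$ choose a neighbor $j'$ that is closer to $o$. This defines a tree rooted at $o$. Let $T_i$ consist of $i$ and its descendants. There is one real variable $u_j$ for each $j\in I$, and $J_i=\{i\}\cup\{j:j'=i\}$. Thus \eqref{eq:local} holds and $\omega\le2$. We take $h_i=\|\cdot\|$, so that $C=\{0\}$, and we start at the origin.

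\medskip
{\bf ii)} Here $0<\rho<1$ and $\rho^2b\ge1$, so $Z(\rho)=\infty$ by Proposition~\ref{pr:growth}. Put $\gamma:=(\kappa+1)/2$, and choose $o$ and $r$ such that
\[
Z_r:=\sum_{i\in I}\rho^{2\dist(o,i)}>\gamma^4/\varepsilon^2 .
\]
Let $w_i:=Z_r^{-1}\sum_{j\in T_i}\rho^{2\dist(o,j)}$, and define
\[
(Hu)_i:=\sum_{j:\,j'=i}\sqrt{w_j/w_i}\;u_j,\qquad
F_i(u):=\gamma\big(u_i-\rho(Hu)_i\big)-\varepsilon-\tfrac14u_o^2\,1_{\{i=o\}} .
\]
The rows of $H$ have disjoint supports and norms at most $1$, so $\|H\|\le1$. Hence the singular values of $F'(0)$ lie between $\gamma(1-\rho)=1$ and $\gamma(1+\rho)=\kappa$. Each $F_i'$ is $\frac12$-Lipschitz and $F_i(0)=-\varepsilon$. So the system belongs to $\mathcal P(\kappa,\infty,\varepsilon)$.

Let $\psi_i:=\rho^{\dist(o,i)}\sqrt{w_i}$. Then $\psi_o=1$, and $\psi_i\ge\rho^{2\dist(o,i)}/\sqrt{Z_r}$ gives $\sum_i\psi_i\ge\sqrt{Z_r}$. For $j\ne o$ we have $\psi_j=\rho\,\psi_{j'}\sqrt{w_j/w_{j'}}$, so $u_j$ cancels from $\sum_i\psi_iF_i(u)$. Therefore, for every $u$,
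\[
\sum_i\psi_iF_i(u)=\gamma u_o-\tfrac14u_o^2-\varepsilon\sum_i\psi_i\le\gamma^2-\varepsilon\sqrt{Z_r}<0 .
\]

\medskip
{\bf iii)} The doubling hypothesis implies $b=1$. Take $q=\kappa/(\kappa+1)$. Then $\sigma_q=1/2$, $\varepsilon_q=1/(8\sqrt{Z(q)})$ and $q^\kappa\le1/2$. The lower bound follows from item {\bf i} and
\[
Z(q)\le\sum_{k\ge0}4^{-k}V((k+1)\kappa)\le V(\kappa)\sum_{k\ge0}4^{-k}c_0^{\lceil\log_2(k+1)\rceil}.
\]

For the upper bound, let $r=\lfloor\kappa/6\rfloor$ and choose $o$ with $|I|=V(r)$. Put
\[
w_i:=|T_i|/|I|,\qquad\psi_o:=1,\qquad\psi_j:=\big(1/|I|+w_j/r\big)^{1/2}\quad(j\ne o).
\]
For $j\ne o$, the subtree $T_j$ has at most $r$ levels, and the numbers $w_i$ on each level sum to at most $w_j$. Hence
\begin{equation}\label{eq:mass}
\sum_{i\in T_j}\psi_i^2\le2w_j\quad(j\ne o),\qquad\|\psi\|^2\le3 .
\end{equation}
For $\lambda\in\R^I$ write $g_i=\lambda_i/\psi_i$, and define a square matrix $A$ by
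\[
(A^T\lambda)_o:=\lambda_o/r,\qquad(A^T\lambda)_j:=\sqrt{w_j/r}\,(g_j-g_{j'})\quad(j\ne o).
\]
Its $i$th row is supported in $J_i$. From $w_i/r\le\psi_i^2$ and $\sum_{j'=i}w_j\le w_i$ we get
\[
\|A^T\lambda\|^2\le\lambda_o^2+2\sum_{j\ne o}\lambda_j^2+2\|\lambda\|^2\le4\|\lambda\|^2 .
\]
The Cauchy--Schwarz inequality along the paths to the root, followed by \eqref{eq:mass}, gives
\[
\sum_i\psi_i^2(g_i-g_o)^2\le r\sum_{j\ne o}(g_j-g_{j'})^2\sum_{i\in T_j}\psi_i^2\le2r^2\sum_{j\ne o}(A^T\lambda)_j^2 .
\]
Also $|g_o|\,\|\psi\|\le\sqrt3\,r\,|(A^T\lambda)_o|$. Since $\lambda_i=g_o\psi_i+\psi_i(g_i-g_o)$, we obtain $\|\lambda\|\le\sqrt5\,r\|A^T\lambda\|$. So the singular values of $3rA$ lie in $[1,6r]\subset[1,\kappa]$.

Add a variable $z$ to $J_o$, and consider the system
\[
3r(Au)_i-\varepsilon=0\quad(i\in I),\qquad z-\tfrac14(z^2+u_o^2)=0,
\]
with the last equation placed in block $o$. It belongs to $\mathcal P(\kappa,\infty,\varepsilon)$. The only nonzero entry of $A^T\psi$ is $1/r$, at $o$. So the linear equations force $3u_o=\varepsilon\sum_i\psi_i\ge\varepsilon\sqrt{|I|}$, while the last equation forces $|u_o|\le2$. Consequently $\varepsilon_*(\kappa,\tau)\le6/\sqrt{V(\kappa/6)}\le6c_0^{3/2}/\sqrt{V(\kappa)}$.
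\end{proof}

\begin{remark}
A size-independent tolerance exists for every $\kappa$ exactly when $G$ has subexponential growth, that is, when $b=1$. On the $3$-regular tree, $\kappa_c=3+2\sqrt2$. On $\Z$, the choice $q=\kappa/(\kappa+1)$ gives $Z(q)\le\kappa+1$. Thus, in the original units and with $\tau=\infty$, the condition
\[
K\max_i d(F_i(x_0),C_i)<\frac{\sigma^2}{8\sqrt{\kappa+1}}
\]
ensures $R$-quadratic convergence on a path of any length.
\end{remark}

\subsection{Influence of distant data}\label{sec:inf}

Below the threshold, the size of a step at a vertex is controlled by the nearby residuals. We now ask whether the step itself is nearly determined by the nearby data. For a finite set $U$ of vertices and $o\in U$, define
\[
\capa(o,U):=\min\Big\{\sum_{\{i,j\}}(\varphi_i-\varphi_j)^2:\ \varphi_o=1,\ \varphi=0\text{ outside }U\Big\},
\]
where the sum runs over the edges of $G$. We recall some facts from \cite[Chapter~2]{LP}. The minimizer $\varphi$ takes values in $[0,1]$. The sum $\sum_{j\sim i}(\varphi_i-\varphi_j)$ over the neighbors of $i$ vanishes for $i\in U\setminus\{o\}$ and equals $\capa(o,U)$ for $i=o$. The graph is \emph{recurrent} if $\capa(o,B(o,r))\to0$ as $r\to\infty$ for one, equivalently every, vertex $o$. This capacity is of order $1/r$ on $\Z$, of order $1/\log r$ on $\Z^2$, and bounded away from zero on $\Z^D$ for $D\ge3$.

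Two problems on $G$, the second marked with a tilde, \emph{agree on $U$} if they have the same sets $I$ and $J_i$, and
\[
F_i=\tilde F_i,\qquad C_i=\tilde C_i,\qquad|x_0-\tilde x_0|_i=0,\qquad\forall\,i\in U\cap I .
\]
Let $\Omega_k(o,U)$ be the supremum of $|x_k-\tilde x_k|_o$ over all pairs in $\mathcal P(\kappa,\tau,\varepsilon)$ that agree on $U$ and have $o\in I$. Define $\Omega_*(o,U)$ in the same way from the limits.

\begin{theorem}\label{th:influence}
Let $1<\kappa<\kappa_c$, $\tau\in(0,\infty]$, $\rho<q<b^{-1/2}$ and $0<\varepsilon<\varepsilon_q$. Put
\[
c_1:=\frac{\sqrt{\kappa^2-1}}{2\kappa^2\sqrt{3M}},\qquad c_2:=\frac{4\kappa\sqrt{(M+1)Z(q)}}{\sigma_q^2}.
\]
\begin{itemize}
\item[{\bf i)}] For every finite $U$ and $o\in U$,
\[
c_1\varepsilon\sqrt{\capa(o,U)}\le\Omega_1(o,U)\le c_2\varepsilon\sqrt{\capa(o,U)} .
\]
The lower bound also holds for $\Omega_*(o,U)$, already for affine maps and polyhedral cones.
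\item[{\bf ii)}] $\Omega_*(o,B(o,r))\to0$ as $r\to\infty$ if and only if $G$ is recurrent.
\end{itemize}
\end{theorem}

We keep the hypotheses of this theorem, with $\xi$ and $\{t_k\}$ as in the proof of Theorem~\ref{th:threshold}\,{\bf i}. The upper bounds come from a cut-off argument of Caccioppoli type, like the one behind Liouville theorems on recurrent networks. It needs bounds on the multipliers, but no stability of them.

\begin{lemma}\label{le:cut}
Put $\Lambda_k:=\alpha(t_{k+1}-t_k)/|f'_{\xi,\alpha}(t_k)|$. If two problems in $\mathcal P(\kappa,\tau,\varepsilon)$ agree on a finite set $U$ and $o\in U\cap I$, then
\[
|d_k-\tilde d_k|_o\le4(\kappa+t_k)\Lambda_k\sqrt{\omega\capa(o,U)}
+\Big(2(\kappa+3)\Lambda_k\sum_{i\in U\cap I}|x_k-\tilde x_k|_i\Big)^{1/2}.
\]
\end{lemma}
\begin{proof}
Consider \eqref{eq:pen} at $x_k$ and at $\tilde x_k$ with the same $\mu$, which we omit from the notation. Put
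\[
\delta:=d-\tilde d,\qquad p_i:=A_i^T\lambda_i-\tilde A_i^T\tilde\lambda_i\in\R^n .
\]
Then $\delta=-\sum_ip_i$, and $p_i$ is supported in $J_i$. By Lemma~\ref{le:step} and \eqref{eq:tstar}, we have $\|\lambda_i\|,\|\tilde\lambda_i\|\le\Lambda_k$ and $|d|_I,|\tilde d|_I\le t_*<1$. In particular, $\|p_i\|\le2(\kappa+t_k)\Lambda_k$.

Let $i\in U\cap I$ and $a_i:=|x_k-\tilde x_k|_i$. Then $\|A_i-\tilde A_i\|\le a_i$ and $\|F_i(x_k)-F_i(\tilde x_k)\|\le(\kappa+1)a_i$, so that
\[
\|y_i-\tilde y_i-A_i\delta\|=\|F_i(x_k)-F_i(\tilde x_k)+(A_i-\tilde A_i)\tilde d\|\le(\kappa+2)a_i .
\]
The map $y\mapsto y-\Pi_iy$ is monotone, so $\langle\lambda_i-\tilde\lambda_i,y_i-\tilde y_i\rangle\ge0$. Hence
\begin{equation}\label{eq:mono}
\langle p_i,\delta\rangle=\langle\lambda_i-\tilde\lambda_i,A_i\delta\rangle+\langle\tilde\lambda_i,(A_i-\tilde A_i)\delta\rangle\ge-2(\kappa+3)\Lambda_ka_i .
\end{equation}

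Let $\varphi$ be the minimizer that defines $\capa(o,U)$. Put
\[
\Phi_v:=\max\{\varphi_i:v\in J_i\},\qquad g_i:=\max_{j\sim i}\max\{\varphi_j-\varphi_i,0\},\qquad X^2:=\sum_v\Phi_v^2\delta_v^2 .
\]
An edge contributes to $g_i$ only at its endpoint with the smaller value of $\varphi$, so $\sum_ig_i^2\le\capa(o,U)$. By \eqref{eq:local}, $0\le\Phi_v^2-\varphi_i^2\le2\Phi_vg_i$ for $v\in J_i$. Since $\varphi$ vanishes outside $U$, \eqref{eq:mono} and the Cauchy--Schwarz inequality give
\begin{align*}
X^2&=-\sum_{i\in I}\varphi_i^2\langle p_i,\delta\rangle-\sum_v\sum_{i:\,v\in J_i}(\Phi_v^2-\varphi_i^2)\,\delta_v\,(p_i)_v\\
&\le2(\kappa+3)\Lambda_k\sum_{i\in U\cap I}a_i+2X\Big(\omega\sum_{i\in I}g_i^2\|p_i\|^2\Big)^{1/2}.
\end{align*}
For nonnegative numbers, $X^2\le Y+Y'X$ implies $X\le\sqrt Y+Y'$. Also $|\delta|_o\le X$, because $\Phi_v=1$ on $J_o$. Letting $\mu\to\infty$ finishes the proof.
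\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{th:influence}]
{\bf i)} The upper bound is Lemma~\ref{le:cut} with $k=0$, since $\Lambda_0=\alpha\xi=\varepsilon\sqrt{Z(q)}/\sigma_q^2$ and $\omega\le M+1$.

For the lower bound, let $I$ consist of $U$ and its neighbors, and orient the edges within $I$ arbitrarily. Write $c=\capa(o,U)\le M$, and let $\varphi$ be the minimizer. Define a linear map $W$ on $\R^I$, with one component for each of these edges and one more component marked $\star$, by
\[
(Wu)_{(i,j)}:=\frac{u_i-u_j}{\sqrt{3M}},\qquad(Wu)_\star:=\sqrt{\frac{c}{3M}}\;u_o .
\]
Then $\|W\|^2\le(2M+c)/(3M)\le1$. Put
\[
\gamma:=\sqrt{\kappa^2-1},\qquad a:=\frac{\varepsilon\gamma}{2\kappa^2},\qquad u_i:=a\Big(1-\frac{\varphi_i}2\Big),\qquad\chi:=W^TWu .
\]
The properties of $\varphi$ give $\chi_i=0$ on $U\setminus\{o\}$ and $3M\chi_o=-ac/2+ac/2=0$. On $I\setminus U$ we have $|\chi_i|\le a/6$.

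Take one variable $s_i$ for each $i\in I$, and a vector $z$ of variables indexed like $Wu$. Let $J_i$ index $s_i$, the variables of the edges at $i$ and, if $i=o$, the variable $z_\star$. Define two problems, both started at the origin, by
\[
F_i^\pm(s,z):=\big(\kappa s_i-\varepsilon/2,\ (W^Tz)_i\mp\chi_i\big),\qquad
C_i:=\{(y',y'')\in\R^2:y'\ge\gamma|y''|\},
\]
and $h_i=d(\cdot,C_i)$. They agree on $U$, and their common derivative $A$ has norm $\kappa$. The polar of $C_i$ is $-C_i^*$, where $C_i^*=\{(\lambda',\lambda''):\gamma\lambda'\ge|\lambda''|\}$. On this cone $\|\lambda_i\|\le\kappa|\lambda_i'|$, and the component of $A^T\lambda$ along $s_i$ is $\kappa\lambda_i'$. So the origin is $(1,\kappa,\infty)$-regular. Also $\|F_i^\pm(0)\|\le\varepsilon/2+a/6\le\varepsilon$. Thus both problems belong to $\mathcal P(\kappa,\infty,\varepsilon)$.

Let $\lambda_i^\pm:=(\varepsilon/(2\kappa^2),\pm u_i)\in C_i^*$ and $d^\pm:=A^T\lambda^\pm$. The point $d^\pm$ has $s_i=\varepsilon/(2\kappa)$ and $z=\pm Wu$, so $F^\pm(d^\pm)=0\in C$. If $F^\pm(d)\in C$, then
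\[
\langle d^\pm,d-d^\pm\rangle=\langle\lambda^\pm,F^\pm(d)\rangle\ge0 .
\]
So $d^\pm$ is the feasible point of least norm. It is both the first iterate and the limit of Algorithm~\ref{alg}. The coordinates $z_\star$ of $d^+$ and $d^-$ differ by $a\sqrt{c/(3M)}=c_1\varepsilon\sqrt c$.

\medskip
{\bf ii)} If $G$ is not recurrent, item {\bf i} shows that $\Omega_*(o,B(o,r))$ does not tend to zero. Let $G$ be recurrent, and write $\Omega_k(o,r)$ for $\Omega_k(o,B(o,r))$. We claim that $\Omega_k(o,r)\to0$ as $r\to\infty$, for all $k$ and $o$. For $k=0$ this quantity is zero. By Lemma~\ref{le:cut} with $U=B(o,l)$, there is a constant $\Gamma_k$ such that, for integers $0\le l\le r$,
\[
\Omega_{k+1}(o,r)\le\Omega_k(o,r)+\Gamma_k\sqrt{\capa(o,B(o,l))}+\Gamma_k\Big(\sum_{i\in B(o,l)}\Omega_k(i,r-l)\Big)^{1/2}.
\]
Letting $r\to\infty$ and then $l\to\infty$ proves the claim by induction. By Theorem~\ref{th:main},
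\[
\Omega_*(o,B(o,r))\le\Omega_k(o,r)+2(t_*-t_k).
\]
Let $r\to\infty$ and then $k\to\infty$.
\end{proof}

\begin{remark}
In the example above, $d^\pm$ solve quadratic programs with identity Hessian whose linear constraints satisfy the Robinson condition uniformly. For $U=B(o,r)$, the two programs differ only in their right-hand sides on $S(o,r+1)$, by at most $\varepsilon$ per block. On $\Z^D$, exponential decay of sensitivity would make $|d^+-d^-|_o$ exponentially small in $r$, and it is not. So uniform linear independence in \cite{SAZ} cannot be weakened to the uniform Robinson condition.
\end{remark}

The long-range dependence comes from taking shortest steps and is not forced by the inclusion. Up to the same threshold, Lemma~\ref{le:key} shows that the gradient method finds a solution that depends on distant data only through an exponentially small term.

\begin{proposition}\label{pr:grad}
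Let $1\le\kappa<\kappa_c$ and $\tau\in(0,\infty]$. There are $\varepsilon,\gamma>0$ and $\vartheta\in(0,1)$, depending only on $G$, $\kappa$ and $\tau$, such that for every problem in $\mathcal P(\kappa,\tau,\varepsilon)$ the sequence
\[
z_0=x_0,\qquad z_{k+1}=z_k-\gamma F'(z_k)^T\big(F(z_k)-\Pi F(z_k)\big)
\]
converges to a solution $z_*$ of \eqref{eq:cc}, with $|z_*-z_k|_I\le\vartheta^k$. If two such problems agree on $B(o,k)$ and $o\in I$, then $|z_*-\tilde z_*|_o\le2\vartheta^k$.
\end{proposition}
\begin{proof}
Take $\rho<q<b^{-1/2}$ and put
\[
c:=\frac{\sigma_q}2,\quad t:=\min\Big\{c,\frac{\tau}{2\kappa+2}\Big\},\quad
\gamma:=\frac{qc}{(M+1)(\kappa+1)^3},\quad\varepsilon:=\frac{ct}{4\sqrt{Z(q)}} .
\]
Suppose that $|z-x_0|_I\le t$ and $\max_o\|e(z)\|_o\le ct/4$, as holds for $z=x_0$. Put $A=F'(z)$, $\lambda=F(z)-\Pi F(z)$ and $d=-\gamma A^T\lambda$. Then $\|\lambda\|_o=\|e(z)\|_o$, and $\lambda\in N$ because $\|F_i(z)-F_i(x_0)\|\le(\kappa+1)t<\tau$. Lemma~\ref{le:key} applies with $\sigma'=1-c$, $L'=\kappa+c$ and this $c$. By \eqref{eq:key1} and \eqref{eq:norms},
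\[
\gamma c\|\lambda\|_o\le\|d\|_o\le\|\lambda\|_o,\qquad
\|Ad\|_o^2\le\omega(\kappa+1)^2\|d\|_o^2\le c\|\lambda\|_o\|d\|_o .
\]
With \eqref{eq:key2}, this gives $\|\lambda+Ad\|_o^2\le\|\lambda\|_o^2-c\|\lambda\|_o\|d\|_o$, and so $\|\lambda+Ad\|_o\le\|\lambda\|_o-c\|d\|_o/2$. By \eqref{eq:lip} and \eqref{eq:norms}, the linearization error has local norm at most $|d|_I\|d\|_o/2\le c\|d\|_o/4$. Hence
\[
\|e(z+d)\|_o\le\|e(z)\|_o-\frac c4\|d\|_o\le\vartheta\|e(z)\|_o,\qquad\vartheta:=1-\frac{\gamma c^2}4 .
\]
Summing the first inequality shows by induction that every $z_k$ satisfies our two assumptions on $z$. It then gives
\[
\sum_{j\ge k}\|z_{j+1}-z_j\|_o\le(4/c)\|e(z_k)\|_o\le t\vartheta^k\le\vartheta^k,
\]
which proves the first assertion. The coordinates of $z_k$ in $J_o$ depend only on the data in $B(o,k)$, and the second assertion follows.
\end{proof}

\end{document}
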